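# The price of Hill's bias under random truncation: lower bounds for regular estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heavy-tailed variable with extreme value index $\gamma_1$ is right truncated by an independent heavy-tailed variable with index $\gamma_2$. When $\gamma_1<\gamma_2$, the Lynden-Bell integral estimator of Worms and Worms has the same asymptotic bias as Hill's estimator without truncation. We determine how far their limit theorem can be improved among regular estimators, that is, estimators whose limit law is merely shifted by small second order changes of the tail above the threshold. If Hill's bias is kept on an interval of second order parameters, their variance is minimal and the restriction $\gamma_1<\gamma_2$ is necessary. For $\gamma_1\ge\gamma_2$, we find the exact order of the variance needed to match this bias, for all second order parameters, within a given relative error. If the bias is only required not to exceed Hill's, the restriction disappears and the variance can be lowered. The best variance is then computed exactly for $\gamma_1/\gamma_2\le 0.677$, and on the logarithmic scale as $\gamma_1/\gamma_2\to\infty$.

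## 1. Introduction

Under random right truncation, a pair $(X,Y)$ of independent variables is recorded only if $X\le Y$, an event of probability $p$. Large values of $X$ are the most likely to be lost, so tail estimation needs a correction. We suppose that the distribution functions $F$ and $G$ of $X$ and $Y$ are heavy-tailed, with extreme value indices $\gamma_1$ and $\gamma_2$, and we write $r=\gamma_1/\gamma_2$.

Gardes and Stupfler [10] estimated $\gamma_1$ by combining two Hill estimators. Worms and Worms [18] used instead the mean log-excess $\hat\gamma_n$ of the Lynden-Bell estimator of $F$ over a single threshold $t_n$. Let $v_n=n\bar F(t_n)\bar G(t_n)$, and suppose that the second order term of $\bar F$ has index $\rho_1\le0$ and size $\lambda_1/\sqrt{v_n}$ at $t_n$. They proved that, if $r<1$,

$$
\sqrt{v_n}(\hat\gamma_n-\gamma_1)\xrightarrow{\mathcal L}\mathcal N\big(\lambda_1m(\rho_1),s^2\big),\qquad m(\rho)=\frac{\gamma_1^2}{1-\gamma_1\rho},\qquad s^2=p\gamma_1^2\,\frac{1+r^2}{(1-r)^3}. \tag{1}
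$$

They suggested that the restriction $r<1$ cannot be avoided, and they left open the improvement of the bias. Later papers treat random thresholds [3], kernel estimators [4], bias correction by means of a second threshold [12] and parametric truncation laws [13]. All four assume $r<1$. We know of no lower bound that accounts for (1).

Our starting point is that $G$ is absent from the bias in (1): $m$ is the bias of Hill's estimator for untruncated data over the same threshold. We ask what variance must be paid for this. Among regular estimators (Definition 1), the answers are as follows.

- With bias $m$ on an interval of values of $\rho$, the variance $s^2$ is minimal. No such estimator exists when $r\ge1$, even if $G$ is known and non-Gaussian limits are allowed.
- Matching $m$ within a relative error $\varepsilon$ for all $\rho<0$ costs a variance of order $\log^3(1/\varepsilon)$ if $r=1$. If $r>1$, the order is $\varepsilon^{2-\kappa}\log^\kappa(1/\varepsilon)$, where $\kappa=\pi/(2\arctan r^{-1/2})$.
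- If the estimator follows changes of $\gamma_1$ and its bias is at most $m$ in absolute value, the best variance is finite for every $r$. It equals $p\gamma_1^2(1+r)^3(1+4r^2)$ for $r\le0.677$. One explicit estimator improves on $\hat\gamma_n$ for all $r<1$.

The reason is that, after a change of variable, the bias of a regular estimator is a function in the Hardy space of the unit disc, and its squared norm bounds the variance from below. Hill's bias becomes $(1+rw)^{-2}$, whose pole reaches the unit circle exactly when $\gamma_1=\gamma_2$.

The tools are classical. For complete data, local experiments for the tail index appear in [8, 2], and with an unknown second order exponent in [19]. Optimal bias–variance compromises for one given second order parameter are studied in [6, 7]. Bounding a variance by a Hilbert norm of the mean function goes back to Barankin [1], and our use of characteristic functions follows van der Vaart [16]. The building blocks of our estimators adapt to truncation the power-logarithmic moment ratios of [14].

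Section 2 defines the estimators and states the results. Section 3 compares the variances numerically, Section 4 concludes, and Section 5 contains the proofs. The Appendix collects the facts we need on regular variation and harmonic measure.

## 2. Framework and statement of the results

### 2.1. Notations and definition of the estimators

The variables $X$ and $Y$ are positive, and $F$ and $G$ are continuous. We observe $n$ independent pairs $(X_i^*,Y_i^*)$ with law $p^{-1}\mathbb I_{x\le y}\,dF(x)\,dG(y)$. The thresholds $t_n\to\infty$ are deterministic. We set

$$
a=1/\gamma_1,\qquad b=1/\gamma_2,\qquad c=a+b,\qquad U_i=\log(X_i^*/t_n).
$$

If $F_n$ is the Lynden-Bell estimator, the estimator of [18] is $\hat\gamma_n=\bar F_n(t_n)^{-1}\int_{t_n}^\infty\log(x/t_n)\,dF_n(x)$.

Our upper bounds come from estimators that use the same single threshold. For $x>t_n$, the count

$$
D_n(x)=\#\{i:\ X_i^*\le t_n,\ Y_i^*\ge x\}
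$$

has a mean proportional to $\bar G(x)$, so it can be used to undo the truncation. Let $1/\hat b$ be the average of $\log(Y_i^*/t_n)$ over the $Y_i^*>t_n$. For $j\ge0$, put

$$
S_j=\sum_{i:\,U_i>0}\frac{U_i^{\,j}e^{-\hat bU_i}}{j!\,(1+D_n(X_i^*))},\qquad \hat\gamma^{(j)}=\Big(\frac{S_j}{S_{j+1}}-\hat b\Big)^{-1},\qquad \hat r=\hat b\,\hat\gamma^{(0)}. \tag{2}
$$

Undefined expressions may be given any value. For continuous functions $\alpha_0,\dots,\alpha_J$ on $\mathbb R$ with sum $1$, let

$$
T_n^\alpha=\sum_{j=0}^J\alpha_j(\hat r)\,\hat\gamma^{(j)}. \tag{3}
$$

Two cases will be of particular interest:

$$
T_n^{(1)}=(1-2\hat r)\hat\gamma^{(0)}+2\hat r\hat\gamma^{(1)},\qquad T_n^{(2)}=(1-\hat r)^2\hat\gamma^{(0)}+2\hat r(1-\hat r)\hat\gamma^{(1)}+\hat r^2\hat\gamma^{(2)}.
$$

### 2.2. Assumptions and results

Throughout, we assume the conditions of [18], but with no order between $\gamma_1$ and $\gamma_2$. First,

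$$
\bar F(x)=x^{-a}l_F(x)\ \text{ with } l_F \text{ slowly varying},\qquad \bar G\in RV_{-b}. \tag{4}
$$

Second, let $h_\rho(x)=(x^\rho-1)/\rho$ and $h_0=\log$. For some $\rho_1\le0$ and some positive $g\in RV_{\rho_1}$,

$$
l_F(tx)/l_F(t)-1=g(t)\big(h_{\rho_1}(x)+o(1)\big)\qquad(t\to\infty,\ x>0). \tag{5}
$$

We also allow an exact Pareto tail, with $g\equiv0$. Third,

$$
v_n\to\infty,\qquad \sqrt{v_n}\,g(t_n)\to\lambda_1\in[0,\infty). \tag{6}
$$

As usual in efficiency theory, we ask limit theorems to survive small perturbations of the model. Let $k_\rho(u)=(1-\gamma_1\rho)h_\rho(e^u)$. For $\nu\in\mathbb R$, $\lambda\ge0$, $\rho\le0$ and large $n$, define a probability distribution by

$$
d\tilde F(x)\ \propto\ \exp\Big(\frac{\nu+\lambda k_\rho(\log(x/t_n))}{\sqrt{v_n}}\,\mathbb I_{x>t_n}\Big)\,dF(x). \tag{7}
$$

Let $\mathbb P_n^{\nu,\lambda,\rho}$ be the law of the sample when $F$ is replaced by $\tilde F$ and $G$ is unchanged. Expanding the exponential gives, for fixed $x\ge1$,

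$$
\frac{1-\tilde F(t_nx)}{1-\tilde F(t_n)}=\frac{\bar F(t_nx)}{\bar F(t_n)}\Big(1+\frac{\lambda h_\rho(x)+o(1)}{\sqrt{v_n}}\Big).
$$

Thus $(\lambda,\rho)$ adds a second order term of the kind described by (5) and (6), while $\nu$ only changes the mass above the threshold. If $F$ has an exact Pareto tail, $\lambda>0$ and $\rho<0$, then $\tilde F$ itself satisfies (5) with index $\rho$ and $g(t)=\lambda v_n^{-1/2}(t/t_n)^\rho$.

**Definition 1.** Let $R$ be a non-empty subset of $(-\infty,0]$. An estimator $T_n$ is *regular on $R$ with bias* $\mu:R\to\mathbb R$ if there is a real random variable $Z$ such that

$$
\sqrt{v_n}(T_n-\gamma_1)\xrightarrow{\mathcal L}Z+\lambda\mu(\rho)\quad\text{under }\mathbb P_n^{\nu,\lambda,\rho},\qquad\text{for all }\nu\in\mathbb R,\ \lambda\ge0,\ \rho\in R. \tag{8}
$$

Its *variance* is $\operatorname{Var}Z$, taken to be $\infty$ if $\mathbb EZ^2=\infty$.

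In the lower bounds, $T_n$ may use the whole sample, and may even depend on the unperturbed pair $(F,G)$.

**Remark 1.** We make no claim about limit theorems that hold only for each fixed $F$. In particular, there is no conflict with the correction of [12]. That correction estimates $\rho_1$ at a lower threshold and removes the bias for this one value, whereas $\mu$ records the response to every $\rho\in R$.

Let $H^2$ be the space of series $\Phi(w)=\sum_{j\ge0}\phi_jw^j$ with real coefficients and $\|\Phi\|^2=\sum\phi_j^2<\infty$. Put

$$
w_\rho=\frac{-\rho}{c-\rho}\in[0,1),\qquad m_0(\rho)=\gamma_1^2\,\frac{1-\gamma_1\rho}{(1-\rho/c)^2},\qquad s_0^2=p\gamma_1^2(1+r)^3. \tag{9}
$$

**Theorem 1.** *Assume (4)–(6).*

*(i) If $T_n$ is regular on $R$ with bias $\mu$ and variance $\sigma^2\le\infty$, there is $\Phi\in H^2$ such that*

$$
\mu(\rho)=m_0(\rho)\Phi(w_\rho)\quad(\rho\in R),\qquad \sigma^2\ge s_0^2\|\Phi\|^2 .
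$$

*(ii) For the estimator (3), let $\Phi(w)=\sum_j\alpha_j(r)(1-w)^j$ and $\mu(\rho)=m_0(\rho)\Phi(w_\rho)$. Then*

$$
\sqrt{v_n}(T_n^\alpha-\gamma_1)\xrightarrow{\mathcal L}\mathcal N\big(\lambda_1\mu(\rho_1),\,s_0^2\|\Phi\|^2\big),
$$

*and $T_n^\alpha$ is regular on $(-\infty,0]$ with bias $\mu$. Every real polynomial with $\Phi(0)=1$ is obtained with constant weights.*

Since $1+rw_\rho=(1-\gamma_1\rho)/(1-\rho/c)$, Hill's bias is

$$
m(\rho)=m_0(\rho)B_r(w_\rho),\qquad B_r(w)=(1+rw)^{-2}. \tag{10}
$$

**Theorem 2.** *Assume (4)–(6), and let $\sum_{\rho\in R}(1+|\rho|)^{-1}=\infty$. (For instance, $R$ may be a non-degenerate interval or the set of negative integers.)*

*(i) If $\gamma_1\ge\gamma_2$, no estimator is regular on $R$ with bias $m$.*

*(ii) If $\gamma_1<\gamma_2$, then $\hat\gamma_n$ is regular on $R$ with bias $m$, and every such estimator $T_n$ has variance at least $s^2$. Equality holds only if $\sqrt{v_n}(T_n-\hat\gamma_n)$ converges in probability to a constant.*

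Some condition on $R$ is needed: if $R$ is finite, polynomial interpolation and Theorem 1(ii) give the bias $m$ on $R$, whatever $r$ is.

The next result measures the obstruction in (i). Let $\Sigma(\varepsilon)$ be the infimum of the variances of estimators that are regular on $(-\infty,0)$ with $|\mu-m|\le\varepsilon m$.

**Theorem 3.** *Assume (4)–(6), and let $\varepsilon\to0$. If $r<1$, then $\Sigma(\varepsilon)\to s^2$. Otherwise, with constants depending only on $r$,*

$$
\frac{\Sigma(\varepsilon)}{s_0^2}\asymp\begin{cases}\log^3(1/\varepsilon)&\text{if }r=1,\\[2pt] \varepsilon^{2-\kappa}\log^\kappa(1/\varepsilon)&\text{if }r>1,\end{cases}\qquad \kappa=\frac{\pi}{2\arctan r^{-1/2}}.
$$

For example, the order is $\varepsilon^{-1}\log^3(1/\varepsilon)$ when $\gamma_1=3\gamma_2$.

We now allow the bias to be smaller than Hill's. For $\rho=0$, the perturbation (7) changes the extreme value index into $\gamma_1+(\lambda\gamma_1^2+o(1))/\sqrt{v_n}$. An estimator follows this change exactly when $\mu(0)=\gamma_1^2$. Let $\Sigma_*$ be the infimum of the variances of estimators that are regular on $(-\infty,0]$ with $\mu(0)=\gamma_1^2$ and $|\mu|\le m$. Define

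$$
V(r)=\inf\big\{\|\Phi\|^2:\ \Phi\in H^2,\ \Phi(0)=1,\ |\Phi|\le B_r\text{ on }[0,1)\big\}. \tag{11}
$$

Finally, let $\tau$ be the infimum of the exponential types of the even entire functions $f$, real on $\mathbb R$, such that $f(0)=1$ and $|f(y)|\le(1+y^2)^{-2}$ on $\mathbb R$.

**Theorem 4.** *Assume (4)–(6). For every $r>0$, we have $\Sigma_*=s_0^2V(r)$ and $1+4r^2\le V(r)<\infty$. This infimum is approached by estimators (3), with weights chosen according to $r$. Moreover:*

*(i) If $r\le r_0$, where $r_0=0.677\ldots$ is the positive root of $2r^3+3r^2=2$, then $V(r)=1+4r^2$, and $T_n^{(1)}$ attains $\Sigma_*$.*

*(ii) The estimator $T_n^{(2)}$ has bias $(1-r^2w_\rho^2)^2m(\rho)$, which is at most $m(\rho)$ if $r\le\sqrt2$. Its variance is $s_0^2(1+4r^2+r^4)$. For every $r<1$, this variance is less than $s^2$ and at most $\frac65\Sigma_*$.*

*(iii) We have $2\le\tau\le\pi\sqrt3$, and $\log V(r)\sim\frac\pi2\tau\sqrt r$ as $r\to\infty$.*

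So when $r\ge1$, the bias of a regular estimator can stay below Hill's, although it cannot be equal to it.

We turn to extreme quantiles, under the conditions of Theorem 2 of [18]:

$$
\rho_1<0,\qquad d_n=\bar F(t_n)/p_n\to\infty,\qquad \log d_n=o(\sqrt{v_n}). \tag{12}
$$

For a positive estimator $\hat x_n$ and $R\subset(-\infty,0)$, define regularity as in (8), with $\frac{\sqrt{v_n}}{\log d_n}(\hat x_n/x_{p_n}-1)$ on the left. Here $x_{p_n}$ is the $(1-p_n)$-quantile of $\tilde F$.

**Corollary 1.** *Assume (4)–(6) and (12), and let $R\subset(-\infty,0)$. Regular estimators of $x_{p_n}$ and of $\gamma_1$ have the same possible pairs of bias and variance. Hence the impossibility and the variance bounds of Theorems 2 and 3 hold for extreme quantiles. If $T_n$ is regular, its bias and variance are shared by*

$$
\hat x_n=t_n(\hat q_n/p_n)^{T_n},\qquad \hat q_n=\frac{(1+\hat r)S_0}{1+(1+\hat r)S_0}.
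$$

## 3. Numerical comparison

The table evaluates the asymptotic variances in units of $p\gamma_1^2$; no simulation is involved. The values $r=1/8$ and $r=1/2$ are those of the experiments in [18].

| $r$ | $1/8$ | $1/2$ | $2/3$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| Best variance with bias $m$ (that of $\hat\gamma_n$) | 1.516 | 10 | 39 | 1810 | none |
| Variance of $T_n^{(2)}$ | 1.513 | 6.96 | 13.77 | 33.58 | 48 |
| Lower bound $s_0^2(1+4r^2)$ on $\Sigma_*$ | 1.513 | 6.75 | 12.86 | 29.08 | 40 |

In the first three columns, the last row is attained by $T_n^{(1)}$. Under mild truncation, almost nothing can be gained over $\hat\gamma_n$ without increasing the bias for some $\rho$. As $r$ approaches $1$, the possible gain is unbounded.

## 4. Conclusion

Among regular estimators, the variance and the restriction $\gamma_1<\gamma_2$ of [18] are both forced by the bias in (1). Both can be improved once the bias is allowed to be smaller, still with a single threshold and with no second order condition on $G$. We have not found closed forms for $\tau$, or for $V(r)$ when $r>r_0$.

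## 5. Proofs of the results

### 5.1. Proof of Theorem 1

Unless stated otherwise, probabilities refer to the unperturbed model. Let $Q_n$ be the law of $\log(X/t_n)$ given $X>t_n$, and let $\Gamma_n(u)=\bar G(t_ne^u)/\bar G(t_n)$. Since $X_1^*$ has law $p^{-1}\bar G\,dF$,

$$
\frac n{v_n}\,\mathbb E\big[f(U_1)\mathbb I_{U_1>0}\big]=\frac1p\int f\,\Gamma_n\,dQ_n. \tag{13}
$$

Let $\mathcal E$ be the real Hilbert space with inner product $\langle f_1,f_2\rangle=\frac ap\int_0^\infty f_1f_2\,e^{-cu}du$, and put

$$
W_n(f)=v_n^{-1/2}\sum_{i=1}^n\Big(f(U_i)\mathbb I_{U_i>0}-\mathbb E\big[f(U_1)\mathbb I_{U_1>0}\big]\Big).
$$

A sequence $(f_n)$ is called *moderate with limit $f$* if $f$ is continuous, $f_n\to f$ locally uniformly on $[0,\infty)$, and $|f_n(u)|\le Ce^{\eta u}$ for some $\eta<c/2$ and all large $n$. A single function is moderate if the constant sequence is. We need three lemmas, which are proved in Sections 5.6 to 5.8.

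**Lemma 1.** *If $(f_n)$ is moderate with limit $f$, then $W_n(f_n)=W_n(f)+o_{\mathbb P}(1)$. For finitely many moderate functions, the $W_n(f)$ converge jointly to centred Gaussian variables $W(f)$ with covariance $\langle\cdot,\cdot\rangle$. For $f=\nu+\lambda k_\rho$,*

$$
\log\frac{d\mathbb P_n^{\nu,\lambda,\rho}}{d\mathbb P_n^{0,0,\rho}}=W_n(f)-\tfrac12\|f\|^2+o(1).
$$

**Lemma 2.** *There is a linear bijection $\Phi\mapsto\chi_\Phi$ from $H^2$ onto $\{\chi\in\mathcal E:\langle\chi,1\rangle=0\}$ such that $\|\chi_\Phi\|=s_0\|\Phi\|$ and $\langle\chi_\Phi,k_\rho\rangle=m_0(\rho)\Phi(w_\rho)$ for all $\rho\le0$.*

**Lemma 3.** *We have $\hat b\to b$ in probability. There is $\xi_n=F(t_n)(1+O_{\mathbb P}(n^{-1/2}))$ such that, for every $j\ge0$, the variable $M_j=\xi_nS_j/\bar F(t_n)$ satisfies*

$$
\sqrt{v_n}\Big(M_j-\frac a{(a+\hat b)^{j+1}}\Big)=pW_n\Big(\frac{u^j}{j!}\Big)+p\lambda_1\Big\langle\frac{u^j}{j!},\,k_{\rho_1}-\gamma_1\Big\rangle+o_{\mathbb P}(1).
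$$

Write $Z_n=\sqrt{v_n}(T_n-\gamma_1)$ and $f=\nu+\lambda k_\rho$. By Lemma 1, the perturbed laws are contiguous to the unperturbed one. Le Cam's third lemma [17, Theorem 6.6] then states that if $(Z_n,W_n(f))$ converges in law to $(Z,W(f))$, the limit law of $Z_n$ under $\mathbb P_n^{\nu,\lambda,\rho}$ is

$$
A\mapsto\mathbb E\big[\mathbb I_{Z\in A}\,e^{W(f)-\|f\|^2/2}\big]. \tag{14}
$$

In particular, suppose that $\chi_\Phi$ is moderate and that

$$
Z_n=W_n(\chi_\Phi)+\text{constant}+o_{\mathbb P}(1). \tag{15}
$$

Then (14) is the unperturbed normal limit shifted by $\langle\chi_\Phi,f\rangle$. So $T_n$ is regular on $(-\infty,0]$, with bias $m_0(\rho)\Phi(w_\rho)$ and variance $s_0^2\|\Phi\|^2$.

*Part (i).* Let $\mathcal V$ be the linear span of $1$ and of the $k_\rho$, $\rho\in R$. Take a finite set $R'\subset R$ and real coefficients, and put

$$
f=\beta+\sum_{\rho\in R'}\beta_\rho k_\rho,\qquad \ell=\sum_{\rho\in R'}\beta_\rho\mu(\rho).
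$$

By tightness, $Z_n$, $W_n(1)$ and the $W_n(k_\rho)$, $\rho\in R'$, converge jointly along a subsequence. Let $\psi$ be the characteristic function of $Z$. Comparing (8) with (14) gives

$$
\mathbb E\big[e^{iyZ}e^{\lambda W(k_\rho)-\lambda^2\|k_\rho\|^2/2}\big]=e^{iy\lambda\mu(\rho)}\psi(y)\qquad(\lambda\ge0,\ y\in\mathbb R).
$$

Differentiating at $\lambda=0^+$ yields $\mathbb E[e^{iyZ}W(k_\rho)]=iy\mu(\rho)\psi(y)$. The same argument with $\nu$ yields $\mathbb E[e^{iyZ}W(1)]=0$. By linearity,

$$
\mathbb E\big[e^{iyZ}W(f)\big]=iy\,\ell\,\psi(y). \tag{16}
$$

As $W(f)$ is centred, the Cauchy–Schwarz inequality gives $y^2\ell^2|\psi(y)|^2\le(1-|\psi(y)|^2)\|f\|^2$. Hence $\ell^2\le A\|f\|^2$, where

$$
A=\inf_{y\ne0,\ \psi(y)\ne0}\frac{1-|\psi(y)|^2}{y^2|\psi(y)|^2}.
$$

The constant $A$ is finite and does not depend on $f$. Since $1-|\psi(y)|^2\le\sigma^2y^2$, letting $y\to0$ shows that $A\le\sigma^2$.

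Therefore $f\mapsto\ell$ is a well defined bounded linear form on $\mathcal V$. It is represented by some $\chi\in\overline{\mathcal V}$, which satisfies $\|\chi\|^2\le\sigma^2$, $\langle\chi,1\rangle=0$ and $\langle\chi,k_\rho\rangle=\mu(\rho)$ on $R$. By Lemma 2, $\chi=\chi_\Phi$ for some $\Phi\in H^2$, and (i) follows.

*Part (ii).* We have

$$
1/\hat\gamma^{(j)}-a=\big(M_j-(a+\hat b)M_{j+1}\big)/M_{j+1}.
$$

The random centrings of Lemma 3 cancel exactly in the numerator, and $M_{j+1}\to a/c^{j+2}$ in probability. The delta method gives

$$
\sqrt{v_n}(\hat\gamma^{(j)}-\gamma_1)=W_n(\chi_j)+\lambda_1\langle\chi_j,k_{\rho_1}-\gamma_1\rangle+o_{\mathbb P}(1),\qquad \chi_j(u)=p\gamma_1^3c^2\Big(\frac{(cu)^{j+1}}{(j+1)!}-\frac{(cu)^j}{j!}\Big).
$$

Direct integration gives $\langle\chi_j,e^{\rho u}\rangle=-\gamma_1^2c\,w_\rho(1-w_\rho)^{j+1}$. Hence $\langle\chi_j,1\rangle=0$ and $\langle\chi_j,k_\rho\rangle=m_0(\rho)(1-w_\rho)^j$. By Lemma 2 and the identity theorem, $\chi_j$ is the image of $(1-w)^j$.

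Since $\hat r\to r$ in probability and the weights sum to one,

$$
\sqrt{v_n}(T_n^\alpha-\gamma_1)=W_n(\chi_\Phi)+\lambda_1\mu(\rho_1)+o_{\mathbb P}(1).
$$

This has the form (15), which proves the limit theorem and the regularity. The last assertion follows by expanding a polynomial in powers of $1-w$. ∎

### 5.2. Proof of Theorem 2

Let $T_n$ be regular on $R$ with bias $m$, and take $\Phi$ from the proof of Theorem 1(i). By (10), the function

$$
\Psi(w)=1-(1+rw)^2\Phi(w) \tag{17}
$$

belongs to $H^2$ and vanishes at every $w_\rho$, $\rho\in R$. Also $\sum_R(1-w_\rho)=\sum_Rc/(c+|\rho|)=\infty$. The zeros of a non-zero function of $H^2$ satisfy $\sum(1-|w|)<\infty$ [9, Chapter 2], so $\Psi\equiv0$.

The Taylor coefficients of $\Phi$ are thus $(j+1)(-r)^j$. They are square summable only if $r<1$, which proves (i). If $r<1$, the variance is at least

$$
s_0^2\sum_{j\ge0}(j+1)^2r^{2j}=s_0^2\,\frac{1+r^2}{(1-r^2)^3}=s^2. \tag{18}
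$$

We next show that $\hat\gamma_n$ is regular when $r<1$. In our notation, the last display in the proof of Theorem 1 of [18] gives

$$
\sqrt{v_n}(\hat\gamma_n-\gamma_1)=W_n(f_n)+\lambda_1m(\rho_1)+o_{\mathbb P}(1),\qquad f_n(u)=\frac p{\Gamma_n(u)}\Big(u-\frac{\gamma_1}{F(t_ne^u)}\Big).
$$

That proof uses the second order conditions only to find the limit of $\sqrt{v_n}(\int u\,dQ_n-\gamma_1)$. Lemma 4(b) gives this limit for $\lambda_1=0$ as well.

Since $b<c/2$, the sequence $(f_n)$ is moderate, with limit $\chi^\circ(u)=p(u-\gamma_1)e^{bu}$. Integration gives $\langle\chi^\circ,1\rangle=0$ and $\langle\chi^\circ,k_\rho\rangle=m(\rho)$. So $\chi^\circ=\chi_{B_r}$, and (15) holds.

Finally, suppose that $T_n$ has variance $s^2$. The representer found in Section 5.1 is $\chi_{B_r}=\chi^\circ$, so $\chi^\circ\in\overline{\mathcal V}$. Let $(Z,W(\chi^\circ))$ be any subsequential limit of $(Z_n,W_n(\chi^\circ))$. For $f\in\mathcal V$, pass to a further subsequence along which (16) holds. Dividing (16) by $iy$ and letting $y\to0$ gives $\operatorname{Cov}(Z,W(f))=\langle\chi^\circ,f\rangle$.

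Letting $f\to\chi^\circ$, we obtain $\operatorname{Cov}(Z,W(\chi^\circ))=s^2$. Hence $Z-W(\chi^\circ)$ has variance zero and equals $\mathbb EZ$, whatever the subsequence. Thus $Z_n-W_n(\chi^\circ)\to\mathbb EZ$ in probability, which completes the proof. ∎

### 5.3. Proof of Theorem 3

Let $I(\varepsilon)$ be the infimum of $\|\Phi\|^2$ over the $\Phi\in H^2$ for which the function (17) satisfies $|\Psi|\le\varepsilon$ on $[0,1)$. We first show that, for $\varepsilon\le1$,

$$
I(\varepsilon)\le\Sigma(\varepsilon)/s_0^2\le\tfrac94\,I(\varepsilon/4). \tag{19}
$$

The first inequality is Theorem 1(i). For the second, suppose that $|\Phi/B_r-1|\le\varepsilon/4$ on $[0,1)$. Take $\varrho<1$ close to $1$, and then a Taylor polynomial $P$ of $\Phi(\varrho\,\cdot)$ of high degree. We have $|P/B_r-1|\le\varepsilon/3$ on $[0,1]$ and $\|P\|\le\|\Phi\|$. So $P/P(0)$ has relative error at most $\varepsilon$ and norm at most $\frac32\|\Phi\|$, and Theorem 1(ii) applies to it.

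Below we use $\Theta$, $\theta$ and $P_w$ from Lemma 5, and the elementary bound $|\Phi(w)|^2\le\|\Phi\|^2/(1-|w|^2)$. Constants depend only on $r$.

*Case $r<1$.* Theorem 2 gives $\Sigma(\varepsilon)\le s^2$. As $\varepsilon\to0$, near-minimizers for $I(\varepsilon)$ are bounded in $H^2$ and converge to $B_r$ on $[0,1)$. By Vitali's theorem their Taylor coefficients converge. Fatou's lemma gives $\liminf I(\varepsilon)\ge\|B_r\|^2$, and (18) concludes.

*Case $r>1$, lower bound.* Put $w_*=-1/r$ and $\theta_*=\theta(w_*)=2/\kappa<1$. By (17),

$$
\Psi(w_*)=1,\qquad\Psi'(w_*)=0. \tag{20}
$$

In particular $\|\Psi\|^2\ge1-r^{-2}$. So $N=\log(\|\Psi\|/\varepsilon)$ is at least $\frac12\log(1/\varepsilon)$ for small $\varepsilon$.

By Lemma 5(b), the analytic function $\varepsilon^{-1}\Psi e^{-N\Theta}$ is bounded by a constant on a fixed disc around $w_*$. By Cauchy's estimate, its derivative at $w_*$ is bounded too. By (20), this derivative is $-\varepsilon^{-1}N\Theta'(w_*)e^{-N\theta_*}$, and $\Theta'(w_*)\neq0$. Hence $e^{N\theta_*}\ge N/(C\varepsilon)$, and

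$$
\|\Psi\|=\varepsilon e^N\ge\varepsilon\Big(\frac{\log(1/\varepsilon)}{2C\varepsilon}\Big)^{\kappa/2}.
$$

The right-hand side tends to infinity, and $\|\Psi\|\le1+(1+r)^2\|\Phi\|$. This gives the lower bound.

*Case $r>1$, upper bound.* For $N\ge1$, let

$$
K(w)=\cos\Big(\frac{4N}\pi\operatorname{artanh}\sqrt w\Big).
$$

This function is analytic in the disc, because the cosine is even, and it has real coefficients. It is bounded by $1$ on $[0,1)$ and equals $\cosh(N\Theta)$ elsewhere. Thus $|K|\le e^N$, $K(w_*)\ge e^{N\theta_*}/2$ and $|K'(w_*)|\le CNK(w_*)$. The function

$$
\Psi(w)=\frac{K(w)}{K(w_*)}\Big(1-\frac{K'(w_*)}{K(w_*)}(w-w_*)\Big)
$$

satisfies (20), and $|\Psi|\le C'Ne^{-N\theta_*}|K|$.

For small $\varepsilon$, let $N$ be the larger solution of $C'Ne^{-N\theta_*}=\varepsilon$, so that $N\asymp\log(1/\varepsilon)$. Then $|\Psi|\le\varepsilon$ on $[0,1)$, and $|\Psi|\le\varepsilon e^N=\varepsilon(C'N/\varepsilon)^{\kappa/2}$ in the disc. By (20), $\Phi=(1-\Psi)/(1+rw)^2$ is analytic in the disc. The maximum principle gives $\|\Phi\|\le(1+\varepsilon e^N)/(r-1)^2$, which has the required order.

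*Case $r=1$, lower bound.* Let $\delta=4\pi/\log(1/\varepsilon)<1$ and $w=-1+\delta$. We show that $\|\Phi\|^2\ge\delta^{-3}/4$, and we may suppose that $\|\Phi\|^2\le\delta^{-3}$. On the unit circle $\operatorname{Re}(1+\zeta)\ge0$, so

$$
\log^+|\Psi(\zeta)|\le\log\Big(1+\frac{|1+\zeta|^2}{\delta^2}\Big)+\log\big(1+\delta^2|\Phi(\zeta)|\big)\le2\log\frac{|1+\zeta+\delta|}\delta+\delta^2|\Phi(\zeta)|.
$$

The first term on the right is harmonic near the closed disc, so its integral against $P_w$ is $\log4$. The integral of the second is at most $\delta^2\|\Phi\|\sqrt{2/\delta}\le\sqrt2$. Moreover

$$
1-\theta(w)=\tfrac4\pi\big(\arctan1-\arctan\sqrt{1-\delta}\big)\ge\delta/\pi.
$$

Lemma 5(a) now gives $\log|\Psi(w)|\le-4+\log4+\sqrt2<-\log2$. Hence $|\Phi(w)|\ge1/(2\delta^2)$, and $\|\Phi\|^2\ge\delta|\Phi(w)|^2\ge\delta^{-3}/4$.

*Case $r=1$, upper bound.* Let $z=(1-w)/2$ and $\Phi=\frac14\sum_{j=0}^{N-1}(j+1)z^j$. Then $\Psi=z^N(1+N(1-z))$. On $[0,1]$ we have $|\Psi|\le(N+1)2^{-N}$, which is at most $\varepsilon$ for some integer $N\asymp\log(1/\varepsilon)$.

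On the unit circle, $|z|\le1$ and $2(1+w)\Phi=\sum_{j<N}z^j-Nz^N$. Therefore $|\Phi|\le\min(N^2,N/|1+w|)$, and integration gives $\|\Phi\|^2=O(N^3)$.

For $r\ge1$, these bounds on $I(\varepsilon)$ and (19) prove the theorem. ∎

### 5.4. Proof of Theorem 4

Call $\Phi$ *feasible* if it meets the constraints in (11). Theorem 1(i) and (10) give $\Sigma_*\ge s_0^2V(r)$.

Conversely, let $\Phi$ be feasible and let $0<\eta<1/2$. On $[0,1]$ we have $B_{r+\eta}/B_r\ge1-2\eta w$. So $\Phi_1=(1-2\eta w)\Phi$ satisfies $|\Phi_1|\le B_{r+\eta}$ on $[0,1)$. Choose $\varrho<1$ with $r'=\varrho(r+\eta)>r$, and put $\Phi_2=\Phi_1(\varrho\,\cdot)$. For some $\eta'>0$,

$$
|\Phi_2(w)|\le B_{r'}(w)\le B_r(w)-\eta'w\qquad(0\le w\le1).
$$

The function $\Phi_2$ is analytic near the closed disc, so its Taylor polynomials $P_J$ satisfy $\sup_{0<w\le1}|P_J-\Phi_2|/w\to0$. For large $J$, $P_J$ is therefore feasible, and $\|P_J\|\le(1+2\eta)\|\Phi\|$. By Theorem 1(ii), $\Sigma_*=s_0^2V(r)$, and the estimators (3) approach this value.

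A feasible $\Phi$ satisfies $\Phi(0)=B_r(0)$ and $\Phi\le B_r$ on $[0,1)$. Hence $\Phi'(0)\le-2r$, and $\|\Phi\|^2\ge1+4r^2$. The finiteness of $V(r)$ is shown in part (iii).

*Part (i).* The estimator $T_n^{(1)}$ corresponds to $\Phi=1-2rw$, whose squared norm is $1+4r^2$. We have $\Phi/B_r=1-3(rw)^2-2(rw)^3$, which lies in $[-1,1]$ for $0\le w<1$ when $r\le r_0$.

*Part (ii).* The estimator $T_n^{(2)}$ corresponds to $\Phi=(1-rw)^2$. Here $\Phi/B_r=(1-r^2w^2)^2$ and $\|\Phi\|^2=1+4r^2+r^4$. For $r<1$, this is less than the series $1+4r^2+9r^4+\cdots$ in (18), and $r^4\le(1+4r^2)/5$.

*Part (iii).* The function

$$
f(y)=\frac{\cos^2\big(\pi\sqrt{1+3y^2/4}\big)}{(1+y^2)^2}
$$

is entire, because the cosine vanishes at $y=\pm i$. It meets the conditions defining $\tau$ and has type $\pi\sqrt3$, so $\tau\le\pi\sqrt3$.

Now let $f$ be any function meeting these conditions, of type $\tau'$. An entire function of type $\tau'$ that is bounded by $1$ on $\mathbb R$ satisfies $|f(y)|\le e^{\tau'|\operatorname{Im}y|}$ and, by Bernstein's inequality, $|f''(0)|\le\tau'^2$ [5, Chapters 6 and 11]. The constraints force $f''(0)\le-4$, so $\tau\ge2$.

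Put $\Phi(w)=f(\sqrt r\operatorname{artanh}\sqrt w)$. This function is analytic in the disc, since $f$ is even. It is bounded by $e^{\pi\tau'\sqrt r/4}$, since $|\operatorname{Im}\operatorname{artanh}|<\pi/4$ in the disc. It is feasible, since $\operatorname{artanh}\sqrt w\ge\sqrt w$ on $[0,1)$. Consequently,

$$
V(r)\le e^{\pi\tau\sqrt r/2}\qquad\text{for all }r>0.
$$

For the reverse bound, let $L=\liminf_{r\to\infty}r^{-1/2}\log V(r)$. Take $r_k\to\infty$ and $\Phi_k$ feasible for $r_k$, with $r_k^{-1/2}\log\|\Phi_k\|\to L/2$. Set $f_k(y)=\Phi_k(y^2/r_k)$. Lemma 5(b), with $\varepsilon=1$, gives

$$
|f_k(y)|\le2\,(1-|y|^2/r_k)^{-1/2}\,\|\Phi_k\|^{\theta(y^2/r_k)}.
$$

Moreover $\sqrt{r_k}\,\theta(y^2/r_k)\to\frac4\pi|\operatorname{Im}y|$ locally uniformly. By Montel's theorem, a subsequence of $(f_k)$ converges to an entire function $f$ with $|f(y)|\le2e^{2L|\operatorname{Im}y|/\pi}$. This limit is even and real on $\mathbb R$, with $f(0)=1$ and $|f(y)|\le(1+y^2)^{-2}$ on $\mathbb R$. Hence $2L/\pi\ge\tau$. ∎

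### 5.5. Proof of Corollary 1

For $\rho<0$ the function $k_\rho$ is bounded, so $d\tilde F/dF=1+O(v_n^{-1/2})$ uniformly. With Lemma 4(b), this gives

$$
\log\big(1-\tilde F(t_nx)\big)=\log\bar F(t_n)-a\log x+O(v_n^{-1/2})
$$

uniformly in $x\ge1$. Hence $\log(x_{p_n}/t_n)=\gamma_1\log d_n+O(v_n^{-1/2})$. For any positive $\hat x_n$, put $T_n'=\log(\hat x_n/t_n)/\log d_n$. Then

$$
\frac{\sqrt{v_n}}{\log d_n}\log\frac{\hat x_n}{x_{p_n}}=\sqrt{v_n}(T_n'-\gamma_1)+o(1).
$$

By (12) and the delta method, $\hat x_n$ is regular if and only if $T_n'$ is, with the same $Z$ and $\mu$.

Conversely, Lemma 3 and Theorem 1(ii) give $(1+\hat r)M_0=1+O_{\mathbb P}(v_n^{-1/2})$. So $(1+\hat r)S_0$ estimates $\bar F(t_n)/F(t_n)$, and $\hat q_n$ estimates $\bar F(t_n)$, both with relative error $O_{\mathbb P}(v_n^{-1/2})$. For the estimator in the statement, it follows that $T_n'=T_n+o_{\mathbb P}(v_n^{-1/2})$. By contiguity, this also holds under the perturbed laws. ∎

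### 5.6. Proof of Lemma 1

By (13), $\mathbb E\,W_n(f_n-f)^2\le p^{-1}\int(f_n-f)^2\Gamma_n\,dQ_n$. This tends to $0$ by Lemma 4(a), because $2\eta-b<a$. In the same way, and since $v_n/n\to0$, we have $\operatorname{Var}W_n(f)\to\|f\|^2$. For small $\delta>0$, the absolute moments of order $2+\delta$ of the summands add up to $O(v_n^{-\delta/2})$. Lyapunov's theorem and linearity give the joint convergence.

Now let $f=\nu+\lambda k_\rho$, so that $|f(u)|\le C(1+u)$, and put $\zeta_i=v_n^{-1/2}f(U_i)\mathbb I_{U_i>0}$. As $G$ is unchanged, the likelihood ratio of one observed pair is $e^{\zeta_i}/\mathbb Ee^{\zeta_1}$. By (13) and Lemma 4(a),

$$
\mathbb E\zeta_1=O(\sqrt{v_n}/n),\qquad n\mathbb E\zeta_1^2\to\|f\|^2,\qquad n\mathbb E\big[|\zeta_1|^3e^{|\zeta_1|}\big]=O(v_n^{-1/2}).
$$

Hence $n\log\mathbb Ee^{\zeta_1}=n\mathbb E\zeta_1+\frac12\|f\|^2+o(1)$, which gives the expansion. ∎

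### 5.7. Proof of Lemma 2

The Laguerre polynomials $L_j$ form an orthonormal basis of $L^2((0,\infty),e^{-x}dx)$, with $L_0=1$ and $\int_0^\infty L_j(x)e^{-zx}dx=(z-1)^j/z^{j+1}$. So the functions $e_j(u)=\sqrt{pc/a}\,L_j(cu)$ form an orthonormal basis of $\mathcal E$, and

$$
\langle e_j,e^{\rho u}\rangle=\sqrt{a/(pc)}\,(1-w_\rho)\,w_\rho^{\,j}.
$$

For $j\ge0$ and $\rho<0$, it follows that

$$
-\langle e_{j+1},k_\rho\rangle=\sqrt{\frac c{pa}}\;\frac{a-\rho}{(c-\rho)^2}\,w_\rho^{\,j}=\frac{m_0(\rho)}{s_0}\,w_\rho^{\,j}.
$$

This extends to $\rho=0$ by continuity. The map $\chi_\Phi=-s_0\sum_{j\ge0}\phi_je_{j+1}$ has the required properties. ∎

### 5.8. Proof of Lemma 3

We have $\mathbb P(Y_1^*>y)=p^{-1}\int_y^\infty F\,dG\sim\bar G(y)/p$. So the number of $Y_i^*>t_n$ tends to infinity in probability. Given this number, the log-excesses are i.i.d. By Lemma 4(a), applied to the law of $Y_1^*$, their mean tends to $\gamma_2$ and their variance is bounded. Thus $\hat b\to b$ in probability.

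Put $\varphi_\beta(u)=u^je^{-\beta u}/j!$. For $\beta\in[3b/4,2b]$, the functions $\varphi_\beta$, $\partial_u\varphi_\beta$ and $\partial_\beta\varphi_\beta$ are bounded in absolute value by $Ce^{-bu/2}$. We may assume that $\hat b$ lies in this interval.

*Step 1: replacing $D_n$ by its conditional mean.* Let $\mathcal F_n$ be the $\sigma$-field generated by the $\max(X_i^*,t_n)$, and let $n_0$ be the number of $X_i^*\le t_n$. Given $\mathcal F_n$, and for $x>t_n$, the variable $D_n(x)$ is binomial with $n_0$ trials and mean

$$
\bar D_n(x)=\xi_n\,\frac{n\bar G(x)}p,\qquad \xi_n=\frac{n_0F(t_n)}{n\,\mathbb P(X_1^*\le t_n)}=F(t_n)\big(1+O_{\mathbb P}(n^{-1/2})\big).
$$

A binomial variable $D$ with mean $d>0$ satisfies

$$
\mathbb E\Big|\frac d{1+D}-1\Big|\le\frac2{\sqrt d}. \tag{21}
$$

This is trivial if $d<1$. If $d\ge1$, it follows from the Cauchy–Schwarz inequality, because $\mathbb E(d-1-D)^2\le2d$ and $\mathbb E(1+D)^{-2}\le2\,\mathbb E\big[1/((1+D)(2+D))\big]\le2d^{-2}$.

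Now write

$$
M_j=\frac p{v_n}\sum_{U_i>0}\frac{\varphi_{\hat b}(U_i)}{\Gamma_n(U_i)}\cdot\frac{\bar D_n(X_i^*)}{1+D_n(X_i^*)}.
$$

Replace the last ratio by $1$, and bound $|\varphi_{\hat b}(u)|$ by $Ce^{-bu/2}$ in the error. By (21), the resulting bound on the error has conditional expectation at most

$$
2C\Big(\frac{p\bar F(t_n)}{\xi_nv_n}\Big)^{1/2}\cdot\frac p{v_n}\sum_{U_i>0}e^{-bU_i/2}\,\Gamma_n(U_i)^{-3/2}.
$$

By (13), the second factor has mean $\int e^{-bu/2}\Gamma_n^{-1/2}dQ_n\to1$. Since $\bar F(t_n)\to0$, the error is $o_{\mathbb P}(v_n^{-1/2})$. Therefore

$$
M_j=\Big[\int\varphi_\beta\,dQ_n+\frac p{\sqrt{v_n}}W_n(\varphi_\beta/\Gamma_n)\Big]_{\beta=\hat b}+o_{\mathbb P}(v_n^{-1/2}). \tag{22}
$$

*Step 2: the random term.* By (13), $\mathbb E\,W_n(\partial_\beta\varphi_\beta/\Gamma_n)^2\le C^2p^{-1}\int e^{-bu}\Gamma_n^{-1}dQ_n=O(1)$, uniformly in $\beta$. Integrating in $\beta$ gives, for small $\delta$ and all large $n$,

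$$
\mathbb E\sup_{|\beta-b|\le\delta}\big|W_n(\varphi_\beta/\Gamma_n)-W_n(\varphi_b/\Gamma_n)\big|\le C'\delta.
$$

So $\hat b$ may be replaced by $b$ in the random term of (22). The sequence $\varphi_b/\Gamma_n$ is moderate with limit $u^j/j!$, and Lemma 1 gives $W_n(\varphi_b/\Gamma_n)=W_n(u^j/j!)+o_{\mathbb P}(1)$.

*Step 3: the bias term.* Integration by parts and Lemma 4(b) give, uniformly in $\beta$,

$$
\sqrt{v_n}\Big(\int\varphi_\beta\,dQ_n-\frac a{(a+\beta)^{j+1}}\Big)=\sqrt{v_n}\int_0^\infty\varphi_\beta'(u)e^{-au}\Big(\frac{l_F(t_ne^u)}{l_F(t_n)}-1\Big)du\longrightarrow\lambda_1\int_0^\infty\varphi_\beta'(u)e^{-au}h_{\rho_1}(e^u)\,du.
$$

The limit is continuous in $\beta$. The derivative of $e^{-au}h_\rho(e^u)$ is $-ae^{-au}(k_\rho(u)-\gamma_1)$. A second integration by parts therefore shows that, at $\beta=b$, the limit equals $p\lambda_1\langle u^j/j!,k_{\rho_1}-\gamma_1\rangle$. Substituting in (22) proves the lemma. ∎

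## 6. Appendix

The two lemmas below are standard consequences of known inequalities, stated in the form used above.

**Lemma 4.** *(a) Under (4), $\Gamma_n(u)\to e^{-bu}$ locally uniformly. For every $\delta>0$ and large $n$, we have $\frac12e^{-(b+\delta)u}\le\Gamma_n(u)\le2e^{-(b-\delta)u}$ for $u\ge0$. If $f_n$ converges locally uniformly to a continuous $f$, and $|f_n(u)|\le Ce^{a'u}$ with $a'<a$, then $\int f_n\,dQ_n\to\int_0^\infty f(u)\,ae^{-au}du$.*

*(b) Under (4)–(6),*

$$
\int_0^\infty e^{-au}\Big|\sqrt{v_n}\Big(\frac{l_F(t_ne^u)}{l_F(t_n)}-1\Big)-\lambda_1h_{\rho_1}(e^u)\Big|\,du\to0.
$$

*If $\rho_1<0$, then also $\sup_{x\ge1}|\log(l_F(t_nx)/l_F(t_n))|=O(v_n^{-1/2})$.*

*Proof.* The claims on $\Gamma_n$ are the uniform convergence theorem and Potter's bounds [11, Appendix B.1]. The same results show that $Q_n$ converges weakly to the exponential law with rate $a$, and that $Q_n((u,\infty))\le2e^{-(a-\delta)u}$ for large $n$. This gives the uniform integrability needed in (a).

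Part (b) is trivial for an exact Pareto tail. Otherwise, apply Drees' inequality [11, Theorem B.2.18] to $\log l_F$. It gives $g_0\sim g$ such that, for every $\delta>0$, large $t$ and all $x\ge1$,

$$
\big|\log\big(l_F(tx)/l_F(t)\big)-g_0(t)h_{\rho_1}(x)\big|\le\delta\,g_0(t)\,x^{\rho_1+\delta}.
$$

Taking $\delta<|\rho_1|$ proves the last claim. Together with Potter's bounds and $|e^y-1|\le|y|\max(1,e^y)$, the inequality also gives $|l_F(tx)/l_F(t)-1|\le Cg(t)x^{2\delta}$. The first claim of (b) follows by dominated convergence. ∎

Let $\Omega=\{|w|<1\}\setminus[0,1)$. The function $\Theta(w)=\frac4\pi\arctan\sqrt{-w}$ maps $\Omega$ conformally onto the strip $0<\operatorname{Re}z<1$. Its real part is

$$
\theta(w)=\tfrac4\pi\,\big|\operatorname{Im}\operatorname{artanh}\sqrt w\,\big|,
$$

which extends by $0$ to $[0,1)$. Let $P_w$ be the Poisson measure of $w$ on the unit circle. Its density with respect to normalized arc length is at most $2/(1-|w|)$.

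**Lemma 5.** *Let $\Psi\in H^2$ satisfy $|\Psi|\le\varepsilon$ on $[0,1)$. Then, for $|w|<1$,*

*(a) $\log|\Psi(w)|\le(1-\theta(w))\log\varepsilon+\int\log^+|\Psi|\,dP_w$;*

*(b) $|\Psi(w)|\le2\,(1-|w|)^{-1/2}\,\varepsilon^{1-\theta(w)}\,\|\Psi\|^{\theta(w)}$.*

*Proof.* This is a form of the two-constants theorem [15, Section 4.3]. Both claims are trivial on $[0,1)$, so let $w\in\Omega$. Replacing $\Psi$ by $\Psi(\varrho\,\cdot)$ and letting $\varrho\uparrow1$, we may assume that $\Psi$ is analytic near the closed disc.

Let $\omega$ be the restriction to the unit circle of the harmonic measure of $\Omega$ at $w$. Its mass is $\theta=\theta(w)$, and $\omega\le P_w$ because $\Omega$ is contained in the disc. By subharmonicity,

$$
\log|\Psi(w)|\le(1-\theta)\log\varepsilon+\int\log|\Psi|\,d\omega,
$$

which gives (a). By Jensen's inequality, the last integral is at most $\frac\theta2\log\frac{2\|\Psi\|^2}{\theta(1-|w|)}$. Since $(2/\theta)^{\theta/2}\le e^{1/e}<2$, this gives (b). ∎
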